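# Strong consistency rates for smooth conditional distributions with functional α-mixing data, and a phase transition in the regularity of the response

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the conditional distribution function of a real response given a Hilbert-valued covariate whose small ball probabilities are at least of order $h^d$. For probabilities of this order, the uniform almost-complete rate of Leulmi and Leulmi is $(\ln n/n)^{1/(2+d)}$. We assume smoothness $b_1\in(1,2]$, $b_1\ne1+d/2$, in the covariate, and continuity with Hölder exponent $b_2\in[0,1]$ in the response. Under fast enough arithmetic mixing and a bound on pair probabilities, a minimum distance estimator keeps this rate on the whole support. Outside a set of covariates of polynomially small probability it converges polynomially faster, uniformly over a compact set of responses. We bound the probability of that set at every error level. A minimax lower bound matches up to logarithms for independent data, and for fast enough mixing outside an explicit window of parameters. The rate has up to three regimes. In two of them, estimating the whole distribution function is polynomially harder than estimating one of its values.

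**Keywords** Functional data · Conditional distribution · Strong mixing · Almost-complete convergence · Minimax rate

**Mathematics Subject Classification (2010)** 62G05 · 62G08 · 62G20

## 1 Introduction

Uniform rates for the conditional distribution function $F^x(y)=\mathbb P(Y\le y\mid X=x)$ with a functional covariate were obtained for independent data in [6], and for local linear estimators in [8, 14]. Leulmi and Leulmi [11, Theorem 2] treat α-mixing data. Their bound, uniform in $(x,y)$, is

$$O(h^{b_1})+O(g^{b_2})+O_{a.co.}\Big(\sqrt{\ln n/(n\Phi(h))}\Big),$$

where $h,g$ are bandwidths and $\Phi$ is the small ball probability. Matsuoka and Torrent [13] allow heterogeneous data in a regression model and obtain the same bias in $h$.

On a set of positive probability, the entropy condition of [11] forces $\Phi$ to exceed a power of $h$, so $\Phi(h)\asymp h^d$ is the typical case. The exponent $b_1$ in [11] bounds increments in $x$, and it cannot exceed one where the gradient is nonzero. The bound therefore stops at

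$$\tau_n=(\ln n/n)^{1/(2+d)},$$

however smooth $F$ may be. Smoothness above one has been exploited on smooth manifolds [2, 12, 16], on sets of small dimension in a fixed Euclidean space [15], and for supersmooth functionals [10]. We assume none of these structures.

Our aim is to describe how the error $\Delta_n(x)=\sup_{0\le y\le1}|\widehat F^x(y)-F^x(y)|$ is distributed over the covariate space. Its maximum is $O_{a.co.}(\tau_n)$, as in [11], and we show that this exponent cannot be improved in general. At most covariates, however, the error is polynomially smaller. For example, take independent data with $d=4$ and $b_1=2$. Up to logarithms, the exponent $1/6$ becomes $1/4$ if $F^x$ is Lipschitz and $5/26$ if $F^x$ is merely continuous. Both exponents are optimal.

Section 2 defines the estimator and treats one value of $y$ at a time. Section 3 contains the main theorem and its application to quantiles. Section 4 gives the lower bound and Section 5 an example. The longer proofs are in Section 6.

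Several tools are borrowed. The estimator combines minimum distance estimation [17] with empirical covers [4]. Covering linear classes by the perceptron algorithm is an idea of [18], and the exponent $1+d/2$ is the one found for the entropy of convex hulls in [5]. The use of Khintchine's inequality under strong mixing goes back to [3]. The lower bound follows Assouad's scheme [1].

Throughout, $\mathscr F$ is a separable real Hilbert space with closed balls $B(x,h)$. The sequence $Z_i=(X_i,Y_i)$ in $\mathscr F\times\mathbb R$ is strictly stationary with marginal law $P$. The law of $X$ is $\mu$, its support is $S$, and $\lambda_n=\ln n/n$. Positive constants $c,C$ depend only on the constants in the assumptions.

**Definition 1** The mixing coefficient $\alpha(j)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k\ge1$, $A\in\sigma(Z_i,i\le k)$ and $B\in\sigma(Z_i,i\ge k+j)$.

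**Definition 2** A statement indexed by $n$ holds *almost completely* if its failure probabilities are summable. We write $W_n=O_{a.co.}(u_n)$ if $|W_n|\le Cu_n$ almost completely.

## 2 Model and almost-complete convergence at a fixed response level

Let $U$ be a known Borel set containing $S$, for instance $\mathscr F$. Fix $b_1\in(1,2]$, $b_2\in[0,1]$ and $L\ge2$. Let $\mathcal H(L)$ be the class of $f:U\to[-L,L]$ admitting a map $\nabla f:U\to\mathscr F$ such that, for all $u,x\in U$,

$$\|\nabla f(x)\|\le L,\qquad \|\nabla f(u)-\nabla f(x)\|\le L\|u-x\|^{b_1-1},$$
$$|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le L\|u-x\|^{b_1}.$$

Such functions are $2L$-Lipschitz. We write $\mathcal H=\mathcal H(4L)$.

The model $\mathcal M$ consists of the families $(G^x)_{x\in U}$ of continuous distribution functions such that $x\mapsto G^x(y)$ belongs to $\mathcal H(L)$ for each $y$, and $|G^x(y)-G^x(y')|\le L|y-y'|^{b_2}$. The last condition is empty when $b_2=0$. We write $G^x(I)$ for the mass of an interval $I$.

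Our assumptions are as follows.

**(A1)** For some $d,c_0>0$, $\mu(B(x,h))\ge c_0h^d$ for all $x\in S$ and $0<h\le1$.

**(A2)** $F\in\mathcal M$ and $b_1\neq1+d/2$.

**(A3)** Either the data are independent, in which case we set $\gamma=0$, or there are $\gamma\in(0,1)$ and $a>(4d+4)/\gamma$ such that
$$\alpha(j)\le C_0j^{-a},\qquad \mathbb P(Z_1\in E,\ Z_{1+j}\in E)\le C_0P(E)^{a/(a-1)}$$
for all $j\ge1$ and all products $E$ of a Borel set and an interval.

No upper bound on small balls is required. If $b_1=1+d/2$, one may lower $b_1$ slightly and triple $L$, at an arbitrarily small cost in the exponents. The pair condition holds, for example, if the laws of $(Z_1,Z_{1+j})$ have uniformly bounded densities with respect to $P\otimes P$.

In other respects we ask more than [11]. We need a Hilbert norm and differentiability in $x$, and $S$ is the whole support. The upper bound in their condition (U5b) is extended from balls to product sets. Our threshold for $a$ is usually larger than the $7d/2+6$ that [11] requires at its best bandwidth.

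Put
$$\sigma=\min(b_1,1+d/2),\qquad \sigma'=\frac{\sigma}{\sigma-1},\qquad p=(2+d)\sigma'-d,$$
$$\Pi_0(t,\lambda)=t^d\Big(\frac{\lambda}{t^{2+d}}\Big)^{\sigma'}=\lambda^{\sigma'}t^{-p}.$$

**The estimator.** Let $m=\lfloor n/3\rfloor$. Let $P_1$ and $P_2$ be the empirical laws of the first and of the last $m$ observations. We apply $P,P_1,P_2$ also to sets and functions of $x$ alone or of $y$ alone.

Set $R=2684$. A *scale* is a quadruple $(v,k,\varepsilon,t)$ with $v\in\{1,\frac12,\frac14,\dots\}$, an integer $1\le k\le\ln n$, $\varepsilon\in\{1,R^{-p},R^{-2p},\dots\}$, and $t$ defined by $\varepsilon=\Pi_0(t,k^2v\lambda_n)$, subject to

$$t^{1-\gamma}\le v,\qquad t^{2+d}\le v\lambda_n. \tag{1}$$

For each scale, let $\mathcal N$ be a maximal subset of $\{g\in\mathcal H:P_1(|g|\ge t)\le\varepsilon\}$ whose distinct elements satisfy $\max_{i\le m}|g(X_i)-g'(X_i)|>10t$. For $g\in\mathcal N$ put
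$$\phi_g=\operatorname{sign}(g)\min\{1,(|g|/t-122)_+\}.$$

Let $\mathcal I_1$ be the set of all intervals $(y,y']$, infinite endpoints being allowed. For $v<1$, let $\mathcal I_v$ consist of those $I\in\mathcal I_1$ with
$$|I|^{b_2}\le v\qquad\text{or}\qquad P_1(I)+\lambda_n^{1-\gamma}\le v^{1+d}.$$

Define
$$T(G)=\sup\frac{k}{t\varepsilon}\Big|P_2\big[\phi_g(X)\{1_I(Y)-G^X(I)\}\big]\Big|,$$
where the supremum runs over all scales, all $g\in\mathcal N$ and all $I\in\mathcal I_v$. The estimator $\widehat F$ is an element of $\mathcal M$ with $T(\widehat F)\le\inf_{\mathcal M}T+1$.

The classes are equi-Lipschitz in $x$, so $\mathcal N$ and $\widehat F$ can be chosen measurably from fixed countable dense subsets, greedily in the case of $\mathcal N$. The estimator uses $d,b_1,b_2,L,\gamma$ and $U$, but neither $S$ nor $\mu$. We make no claim about its computational cost.

**Theorem 1** *Under (A1)–(A3), almost completely, for all $y\in\mathbb R$ and $0<t\le\tau_n$,*
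$$\mu\{x:|\widehat F^x(y)-F^x(y)|\ge t\}\le C\,\Pi_0(t,\lambda_n).$$
*Moreover,*
$$\sup_{x\in S}\sup_{y\in\mathbb R}|\widehat F^x(y)-F^x(y)|=O_{a.co.}(\tau_n).$$

Write $e_I(x)=\widehat F^x(I)-F^x(I)$, so that $e_I\in\mathcal H$ and $|e_I|\le1$. The proof rests on the identity

$$P_2(\phi_ge_I)=P_2[\phi_g\{1_I-F(I)\}]-P_2[\phi_g\{1_I-\widehat F(I)\}] \tag{2}$$

and on four lemmas, proved in the Appendix.

For $h\le1$, fix a maximal subset $S_h$ of $S$ with mutual distances greater than $h$, and a Borel nearest point map $\pi_h:S\to S_h$. We call its fibres *$h$-cells*. By (A1), each has mass at least $c_0(h/2)^d$, so $|S_h|\le Ch^{-d}$ and $S$ is compact.

**Lemma 1** *Assume (A1) and $b_1\ne1+d/2$. Let $t^d\le\varepsilon\le1$, $0<\eta\le t/(48L)$ and $D=(\varepsilon/t^d)^{1/\sigma}$. There are a family $\mathcal B$ of unions of $\eta$-cells and a family $\mathcal E$ of functions, each of cardinality at most $\exp\{CD\ln(2/t)\}$, with the following property.*

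*For each $f\in\mathcal H$ there is $B_f\in\mathcal B$ on which $|f|\ge t$. If $\mu(B_f)<4\varepsilon$, then $|f|<11t$ on $S\setminus B_f$, and $f$ is within $5t$ of an element of $\mathcal E$ uniformly on $S$.*

**Lemma 2** *Let $\xi:\mathscr F\times\mathbb R\to\mathbb R^M$ be measurable with $\|\xi\|_1\le2$. For $\psi\in[-1,1]^M$, let $\|\psi\|_0$ be the number of nonzero entries and put $V(\psi)=\sup_l l^{-1}\operatorname{Var}\sum_{i\le l}\langle\psi,\xi(Z_i)\rangle$.*

*Let $j\in\{1,2\}$, let $q\le m$ be a positive integer, and let $\delta>0$, $K\ge1$. Consider a list of at most $e^K$ vectors $\psi$, deterministic if $j=1$ and depending only on $Z_1,\dots,Z_m$ if $j=2$. With probability at least $1-4e^{-K}-Cq\alpha(q)/\delta$, all of them satisfy*
$$|(P_j-P)\langle\psi,\xi\rangle|\le C\sqrt{\frac{(V(\psi)+\delta\|\psi\|_0)K}{n}}+\frac{CqK}{n}+\frac{\delta\|\psi\|_0}{q}.$$

At each scale we use Lemma 1 with $\eta=t^2/\ln n$.

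**Lemma 3** *Under (A1)–(A3), almost completely, $T(F)\le C$ and*
$$|P_j(B)-\mu(B)|\le\tfrac12\mu(B)+Ct\varepsilon/k^2\quad\text{for all scales, } B\in\mathcal B,\ j=1,2, \tag{3}$$
$$|P_1(I)-P(I)|\le\tfrac12P(I)+C\lambda_n^{1-\gamma}\quad\text{for all intervals } I. \tag{4}$$

**Lemma 4** *Under (A1)–(A3), almost completely, for all $v\in\{1,\frac12,\dots\}$, all $I\in\mathcal I_v$ and all $t>0$ satisfying (1),*
$$\mu\{|e_I|\ge t\}\le C\,\Pi_0(t,v\lambda_n).$$

We also use a simple consequence of (A1) and the Lipschitz property. If $f\in\mathcal H$ and $s=\sup_S|f|\le1$, then

$$\mu\{|f|\ge s/2\}\ge cs^d. \tag{5}$$

In particular, $\mu\{|f|\ge t\}\le Ct^d$ implies $s\le C't$.

*Proof of Theorem 1.* Apply Lemma 4 with $v=1$ and $I=(-\infty,y]$. Since $\Pi_0(\tau_n,\lambda_n)=\tau_n^d$, the uniform bound follows from (5). ∎

## 3 Almost-complete convergence uniformly in the response

The exceptional set in Theorem 1 depends on $y$, and the union of these sets can be much larger than any one of them. We now bound its size.

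### 3.1 The estimator $\widehat F$

Define
$$\kappa=\min\Big(\frac1{b_2},\,1+d\Big),\qquad \Pi(t,\lambda)=\Pi_0(t,\lambda)\,\min\Big(\frac{\lambda}{t^{2+d}},\frac1t\Big)^{(\kappa-\sigma')_+}.$$

The sharp form of the result uses one more condition.

**(A4)** $\gamma=0$, or $\kappa\le(1-\gamma)\sigma'$, or $d\le(1-\gamma)\kappa$.

This always holds for independent data. For dependent data it can be met once $a$ is large enough, unless $\sigma'\le\kappa\le d$. That window is empty if $d<2$ or $b_2>1/2$.

**Theorem 2** *Under (A1)–(A4), almost completely, for all $0<t\le\tau_n$,*
$$\mu\Big\{x:\sup_{0\le y\le1}|\widehat F^x(y)-F^x(y)|>Ct\ln n\Big\}\le C\,\Pi(t,\lambda_n)\ln n. \tag{6}$$
*Without (A4), inequality (6) holds for $\lambda_n^{1/(1+d+\gamma)}\le t\le\tau_n$. For smaller $t$ it holds with the extra factor $t^{-\gamma\kappa}$ on the right.*

The proof is in the Appendix. The solution of $\Pi(t,\lambda)=1$ is $t=\lambda^\theta$, where

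$$\frac1\theta=\begin{cases}2+d/\sigma,&\kappa\le\sigma',\\[2pt] 1+d/\sigma+\kappa/\sigma',&\sigma'<\kappa<d,\\[2pt] 2+d-d/\kappa,&\kappa>\sigma'\text{ and }\kappa\ge d.\end{cases} \tag{7}$$

In all three regimes $\theta>1/(2+d)$. In the last two, $\theta$ is smaller than the exponent $\sigma/(2\sigma+d)$ that Theorem 1 gives at a fixed $y$.

**Corollary 1** *Assume (A1)–(A4).*

*(i) For each $\theta_0<\theta$ there are $c'>0$ and random sets $S_n^*\subset S$ such that $\mu(S\setminus S_n^*)=O_{a.co.}(n^{-c'})$ and*
$$\sup_{x\in S_n^*}\sup_{0\le y\le1}|\widehat F^x(y)-F^x(y)|=O_{a.co.}(n^{-\theta_0}).$$

*(ii) $\|\Delta_n\|_{L^2(\mu)}=O_{a.co.}(\lambda_n^{\theta}\ln^{3/2}n)$.*

*Without (A4), part (i) holds for $\theta_0<\min\{\theta,1/(1+d+\gamma)\}$, and this minimum exceeds $1/(2+d)$.*

*Proof.* The function $t^p\Pi(t,\lambda)$ is nonincreasing, so $\Pi(t,\lambda)\le(\lambda^\theta/t)^p$ for $t\ge\lambda^\theta$. For (i), use (6) with $t=n^{-\theta_1}$, where $\theta_1>\theta_0$ is just below the stated limit. For (ii), integrate (6), using $p>2$ and $\sup_S\Delta_n\le C\tau_n$. ∎

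### 3.2 A conditional quantile estimator

Let $Q_\beta(x)$ and $\widehat Q_\beta(x)$ be the quantiles of order $\beta\in(0,1)$ of $F^x$ and $\widehat F^x$.

**(A5)** There are $c_1,u_0>0$ such that, for all $x\in S$, $Q_\beta(x)\in[u_0,1-u_0]$ and $|F^x(Q_\beta(x)+u)-\beta|\ge c_1|u|$ for $|u|\le u_0$.

**Proposition 1** *If (A5) is added to their assumptions, Theorem 2 and Corollary 1 hold with $|\widehat Q_\beta(x)-Q_\beta(x)|$ in place of $\Delta_n(x)$.*

*Proof.* Almost completely, $\sup_S\Delta_n<c_1u_0$. For $\Delta_n(x)/c_1<u\le u_0$ we have $\widehat F^x(Q_\beta(x)-u)<\beta<\widehat F^x(Q_\beta(x)+u)$. Hence $|\widehat Q_\beta-Q_\beta|\le\Delta_n/c_1$ on $S$. ∎

## 4 Optimality

**Theorem 3** *Let $\mathscr F$ be infinite-dimensional, $d>0$, $b_1\in(1,2]$ and $b_2\in[0,1]$. There is a law $\mu$, with $\mu(B(x,h))\asymp h^d$ for $x\in S$ and $h\le1$, such that the following holds for $U=S$ and independent data. For every $n$, every $0<t\le n^{-1/(2+d)}$ and every estimator $\widetilde F$, some $F\in\mathcal M$ satisfies, with probability at least $1/8$,*
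$$\mu\Big\{x:\sup_{0\le y\le1}|\widetilde F^x(y)-F^x(y)|\ge ct\Big\}\ge c\min\{1,\Pi(t,1/n)\}.$$
*The same holds at the single level $y=1/2$ with $\Pi_0$ in place of $\Pi$.*

Thus Theorem 1, and Theorem 2 under (A4), are optimal up to logarithms over the designs allowed by (A1), even against estimators that know $\mu$. Taking $t=n^{-\theta}$ shows that the exponent (7) is optimal. Taking $t=n^{-1/(2+d)}$ shows that the exceptional set in Corollary 1 cannot be removed.

For dependent data in the window $\sigma'\le\kappa\le d$, we do not know whether the factor $t^{-\gamma\kappa}$ is necessary. Its exponent can be taken of order $1/a$.

## 5 An example

Let $X=1_{[0,T_1]}+1_{[1,1+T_2]}\in L^2[0,2]$, with $(T_1,T_2)$ uniform on the unit square. Then $\|X-X'\|^2=|T_1-T_1'|+|T_2-T_2'|$, so $d=4$ and $S$ is not a differentiable submanifold. Take $b_1=2$. The exponents of $1/n$ for the $L^2(\mu)$ norm of the error are as follows.

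| | $b_2\ge1/2$ | $b_2=1/3$ | $b_2=1/4$ | $b_2\le1/5$ |
|---|---|---|---|---|
| From the bound of [11] ($b_2>0$) | 1/6 | 1/6 | 1/6 | 1/6 |
| Fixed $y$ (Theorem 1) | 1/4 | 1/4 | 1/4 | 1/4 |
| Supremum over $y$ (Theorem 2) | 1/4 | 2/9 | 1/5 | 5/26 |

The last row holds throughout for independent data. Under (A3), it holds for $b_2=1$ if $a>40$, and for $b_2\le1/5$ if $a>100$.

## 6 Appendix

In the proofs of the upper bounds, $n$ is large and the constants do not depend on the scale.

**Proof of Lemma 1** Put $L'=4L$, $r=t^{1/\sigma}\varepsilon^{1/(d\sigma')}/(3L')$ and $\pi=\pi_r$. Then

$$3L'r^{b_1}\le t\le3L'r,\qquad \eta\le r/4,\qquad \varepsilon r^{-d}\asymp(r/t)^{d/(\sigma-1)}\asymp D. \tag{8}$$

*Step 1: oscillation inside the $r$-cells.* We construct a family $\mathcal L$ of Borel functions with $\ln|\mathcal L|\le CD\ln(2/t)$ such that each $f\in\mathcal H$ has an $\ell\in\mathcal L$ with

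$$|f(x)-f(\pi x)-\ell(x)|\le t\qquad(x\in S). \tag{9}$$

Let $J\ge0$ be the least integer with $3L'r2^{-J(b_1-1)}\le t$, so that $2^{J(b_1-1)}\asymp r/t$. Put $z_J(x)=\pi_{2^{-J}}(\pi x)$ and $z_j(x)=\pi_{2^{-j}}(z_{j+1}(x))$ for $0\le j<J$. By (8) and the choice of $J$,

$$|f(x)-f(\pi x)-\langle\nabla f(z_J(x)),x-\pi x\rangle|\le2t/3. \tag{10}$$

For $z\in S_{2^{-j}}$, let $w_{0,z}=\nabla f(z)$ and, if $j\geq1$, $w_{j,z}=\nabla f(z)-\nabla f(\pi_{2^{1-j}}z)$. Then $\sum_z\|w_{j,z}\|^2\le Ca_j^2$, where $a_j=2^{j(1+d/2-b_1)}$. Put $A=\sum_{j\le J}a_j$. In the Hilbert sum of copies of $\mathscr F$ indexed by $(j,z)$, define
$$\Theta_{j,z}=\sqrt{A/a_j}\;w_{j,z},\qquad \Psi(x)_{j,z}=\sqrt{a_j/A}\;(x-\pi x)1\{z=z_j(x)\}.$$
The map $\Psi$ does not depend on $f$. We have $\|\Psi(x)\|\le r$ and $\|\Theta\|\le C_1A$, and $\langle\Theta,\Psi(x)\rangle$ equals the inner product in (10). Also,

$$A^2r^2/t^2\le CD. \tag{11}$$

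Indeed, if $b_1>1+d/2$, then $A\le C$ and $d/(\sigma-1)=2$. If $b_1<1+d/2$, then $A\le Ca_J$, and the left side is at most $C2^{Jd}\le C(r/t)^{d/(\sigma-1)}$.

Choose a finite $S'\subset S$ such that every $x\in S$ has a point $x'\in S'$ in its own $r$-cell with $\|x-x'\|\le t/(6C_1A)$. By (A1), (8) and (11), we can arrange $\ln|S'|\le C\ln(2/t)$. Note that $\|\Psi(x)-\Psi(x')\|=\|x-x'\|$.

Start from $\Theta'=0$. While some $x'\in S'$ has $|\langle\Theta-\Theta',\Psi(x')\rangle|>t/6$, add $\pm t\Psi(x')/(6r^2)$ to $\Theta'$, with the sign of that inner product. Each step lowers $\|\Theta-\Theta'\|^2$ by at least $t^2/(36r^2)$. By (11), the procedure stops within $CD$ steps.

At the end $\|\Theta-\Theta'\|\le C_1A$, so $|\langle\Theta-\Theta',\Psi(x)\rangle|\le t/3$ on all of $S$. Hence $\ell=\langle\Theta',\Psi\rangle$ satisfies (9). There are at most $(2|S'|+1)^{CD}$ possible outputs.

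*Step 2: centring at medians.* For $z\in S_r$, let $K_z=\{x\in S:\pi(\pi_\eta x)=z\}$. This is a union of $\eta$-cells containing $S\cap B(z,r/4)$. On $K_z$, let $\ell^*$ be $\ell\circ\pi_\eta$ minus its smallest median under $\mu(\cdot\mid K_z)$. The function $\ell^*$ is determined by $\ell$.

By (9) and $2L'\eta\le t$, the function $f-\ell^*$ is within $2t$ of a constant on $K_z$. Rounding gives $c_z\in2t\mathbb Z$ with
$$|f-c_z-\ell^*|\le3t\quad\text{on }K_z.$$
Since $\ell^*$ has median zero, $|c_z|\le L'+3t$. Call $z$ *heavy* if $|c_z|\ge4t$.

- If $z$ is heavy, let $B_z=\{x\in K_z:|c_z+\ell^*(x)|\ge4t\}$. Then $\mu(B_z)\ge\mu(K_z)/2$.
- Otherwise $|f-\ell^*|\le5t$ on $K_z$, and we let $B_z=\{x\in K_z:|\ell^*(x)|\ge6t\}$.

In both cases $|f|\ge t$ on $B_z$ and $|f|<11t$ on $K_z\setminus B_z$.

Let $N_0=\lceil8\varepsilon/(c_0(r/4)^d)\rceil\le CD$. If at least $N_0$ points are heavy, let $B_f$ be the union of the sets $B_z$ for $N_0$ of them. Then $\mu(B_f)\ge4\varepsilon$. Otherwise let $B_f=\bigcup_zB_z$, and approximate $f$ by $\ell^*+\sum_{z\text{ heavy}}c_z1_{K_z}$.

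These objects are determined by $\ell$, by the case, and by at most $N_0$ pairs $(z,c_z)$. Their number is at most $2|\mathcal L|(C|S_r|/t)^{N_0}$, as required. ∎

**Proof of Lemma 2** We use two published inequalities.

- If $\zeta$ is bounded and is separated from a past σ-field $\mathcal G$ by a lag of at least $q$, then $\mathbb E|\mathbb E(\zeta|\mathcal G)-\mathbb E\zeta|\le4\alpha(q)\|\zeta\|_\infty$ [9].
- If $M_N$ is a martingale started at zero with increments bounded by $b$, then $\mathbb P(|M_N|\ge x,\langle M\rangle_N\le w)\le2\exp\{-x^2/(2w+2bx)\}$ [7].

Khintchine's inequality gives $\|u\|_2\le C\,\mathbb E|\langle s,u\rangle|$ for a vector $s$ of independent random signs. Applying the first inequality to $\langle s,W\rangle$ for each $s$, we obtain, for any random vector $W$ separated from $\mathcal G$ in the same way,

$$\mathbb E\|\mathbb E(W|\mathcal G)-\mathbb EW\|_2\le C\alpha(q)\sup\|W\|_1. \tag{12}$$

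Cut the subsample into consecutive blocks of length $q$, the last possibly shorter. Treat the odd and the even blocks separately. For one parity, let $W_b$ be the sum of $\xi(Z_i)-P\xi$ over the $b$-th block, and let $\mathcal G_b$ be generated by all observations up to the end of that block. Let $\mathcal G_0$ be trivial if $j=1$ and equal to $\sigma(Z_1,\dots,Z_m)$ if $j=2$.

Apply (12) to $W_b$ and to $W_b\otimes W_b$, noting that $\|W_b\|_1\le4q$. By Markov's inequality, outside an event of probability $Cq\alpha(q)/\delta$,
$$\sum_b\|\mathbb E(W_b|\mathcal G_{b-1})\|_2\le\frac{m\delta}{2q},\qquad \sum_b\|\mathbb E(W_b\otimes W_b|\mathcal G_{b-1})-\mathbb E(W_b\otimes W_b)\|_2\le m\delta.$$
Both $\|\psi\|_2$ and $\|\psi\|_2^2$ are at most $\|\psi\|_0$. Hence, simultaneously for every $\psi$,
$$\sum_b|\mathbb E(\langle\psi,W_b\rangle|\mathcal G_{b-1})|\le\frac{m\delta\|\psi\|_0}{2q},\qquad \sum_b\mathbb E(\langle\psi,W_b\rangle^2|\mathcal G_{b-1})\le m\{V(\psi)+\delta\|\psi\|_0\}.$$

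Conditionally on $\mathcal G_0$, the list is fixed. Apply the martingale inequality to the conditionally centred variables $\langle\psi,W_b\rangle$, which are bounded by $8q$, with failure probability $2e^{-2K}$. A union bound over the list and the two parities completes the proof. ∎

**Proof of Lemma 3** *Preliminaries.* Suppose $|f|\le1_E$ for a product set $E$ as in (A3). In the dependent case, the covariance of $f(Z_i)$ at lag $j$ is at most $C\min\{P(E)^{a/(a-1)},j^{-a}\}$ in absolute value. Splitting the sum over lags at $P(E)^{-1/(a-1)}$ gives

$$\operatorname{Var}\sum_{i\le l}f(Z_i)\le ClP(E). \tag{13}$$

For independent data (13) is immediate.

At any scale, the definitions give

$$t\le\min(v,\tau_n),\qquad t^d\le\varepsilon\le1,\qquad vD\lambda_n=t^2\varepsilon/k^2. \tag{14}$$

Thus $t^2\ge v\lambda_n$ and $v\ge t\ge\lambda_n$, so there are $O(\ln^3n)$ scales. Put $q=\lceil v/t\rceil$ and $K=C_2D\ln n$, with $C_2$ large. Then

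$$t^{-\gamma}\le q\le2v/t\le m,\qquad qK/n\le Ct\varepsilon/k^2,\qquad \sqrt{v\varepsilon K/n}\le Ct\varepsilon/k. \tag{15}$$

*(a) The covariate.* Apply Lemma 2 with $\xi$ the vector of indicators of the $\eta$-cells, the list given by $\mathcal B$, and $\delta=c_0(\eta/2)^d/4$. For $B\in\mathcal B$ we have $V(\psi)\le C\mu(B)$ and $\delta\|\psi\|_0\le\mu(B)/4$. This gives (3).

Suppose (3) holds and $g\in\mathcal N$. Then $P_1(B_g)\le\varepsilon$, so $\mu(B_g)<4\varepsilon$ and $P_2(B_g)\le7\varepsilon$. By Lemma 1, both $\phi_g$ and $\phi_g\circ\pi_\eta$ vanish on $S\setminus B_g$. Moreover, $g$ is within $5t$ of an element of $\mathcal E$, so separation gives $|\mathcal N|\le|\mathcal E|$.

*(b) The response.* Split $\mathbb R$ into $N\le n^C$ intervals of equal $P$-mass, called *slices*. Apply Lemma 2 to their indicators, with the list of unions of consecutive slices, with $\delta=1/(4N)$, and with $C\ln n$ in place of $K$. Every interval differs from such a union by parts of at most two slices. Hence, for all intervals $I$,

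$$|P_j(I)-P(I)|\le\tfrac12P(I)+C/N+Cq\lambda_n. \tag{16}$$

We use (16) once with $N=n$ and $\lceil\lambda_n^{-\gamma}\rceil$ in place of $q$. This gives (4), with failure probability $O(n^{-2}+n\lambda_n^3)$. By (5),

$$\sup_{x\in S}F^x(I)\le CP(I)^{1/(1+d)}. \tag{17}$$

Together with (4) and (A2), this shows that $\sup_SF^x(I)\le Cv$ for all $I\in\mathcal I_v$.

We also use (16) at each scale, with $N=\lceil(\ln n/t)^{1+d}\rceil$. By (14), (15) and (17), each of these slices $J$ satisfies

$$P_2(J)\le Ct\varepsilon/k,\qquad \sup_SF^x(J)\le Ct/k. \tag{18}$$

*(c) The criterion.* For $\eta$-cells $Q$ and the slices $J$ of the scale, let
$$\xi_{Q,J}(x,y)=1_Q(x)\{1_J(y)-F^x(J)\}.$$
Then $P\xi=0$ and $\|\xi\|_1\le2$. Consider the vectors $\psi$ with entries $\phi_g(\pi_\eta Q)1\{J\subset I^\circ\}$, where $g\in\mathcal N$ and $I^\circ$ is a union of consecutive slices. Replace this list by the empty list if it has more than $e^K$ elements; by (a), this does not happen when (3) holds. Apply Lemma 2 with $j=2$ and $\delta=v\eta^d/(N\ln n)$.

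Given $I\in\mathcal I_v$, let $I^\circ$ be the union of the slices contained in $I$. Then $\langle\psi,\xi\rangle$ is the difference of two functions, bounded in absolute value by $1_{B_g\times I^\circ}$ and by $Cv1_{B_g\times\mathbb R}$. So (13) gives $V(\psi)\le Cv\varepsilon$. Also $\delta\|\psi\|_0\le Cv\varepsilon/\ln n$. By (15),
$$\big|P_2[(\phi_g\circ\pi_\eta)\{1_{I^\circ}-F(I^\circ)\}]\big|\le Ct\varepsilon/k.$$
Replacing $I^\circ$ by $I$ costs at most $Ct\varepsilon/k$, by (18) and $P_2(B_g)\le7\varepsilon$. Replacing $\phi_g\circ\pi_\eta$ by $\phi_g$ costs at most $(8L\eta/t)P_2(B_g)\le Ct\varepsilon/k$. Hence $T(F)\le C$.

*(d) Probabilities.* The terms $e^{-K}$ are summable over scales and over $n$. The terms $q\alpha(q)/\delta$ vanish for independent data. Otherwise, by (15), at each scale they are at most
$$C(\ln n)^Ct^{a\gamma-3d-2}\le C(\ln n)^C\tau_n^{a\gamma-3d-2}.$$
This is summable over scales and over $n$ because $a\gamma-3d-2>d+2$. ∎

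**Proof of Lemma 4** Work on the event of Lemma 3, where also $T(\widehat F)\le C$. Fix $v$ and $I\in\mathcal I_v$. Write $e=e_I$ and $M(t)=\max\{\mu(|e|\ge t),P_1(|e|\ge t)\}$. We claim that at any scale with this $v$,

$$M(t)\le\varepsilon\ \Longrightarrow\ M(Rt)\le C_3\varepsilon/k, \tag{19}$$

provided $k$ exceeds a constant.

Suppose $M(t)\le\varepsilon$. By maximality, some $g\in\mathcal N$ has $|e-g|\le10t$ at $X_1,\dots,X_m$. The function $f=(e-g)/11$ lies in $\mathcal H$ and has $P_1(B_f)=0$. By (3), both $\mu(B_f)$ and $P_2(B_f)$ are at most $Ct\varepsilon/k^2<4\varepsilon$. Lemma 1 now gives $|e-g|<121t$ on $S\setminus B_f$.

On $S\setminus B_f$ we therefore have $\phi_ge\ge t|\phi_g|$, and $|\phi_g|=1$ wherever $|e|\ge244t$. On $B_f$ we have $\phi_ge\ge-1$. Using (2),
$$t\,P_2(|e|\ge244t)\le P_2(\phi_ge)+2P_2(B_f)\le Ct\varepsilon/k.$$

Next let $B=B_{e/244}$. Then $P_2(B)\le C\varepsilon/k$, so (3) gives $\mu(B),P_1(B)\le C_3\varepsilon/k$. For large $k$ this is less than $4\varepsilon$. By Lemma 1, $B$ then contains every point of $S$ where $|e|\ge11\cdot244t=Rt$. This proves (19).

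Fix a constant $k$ for which (19) holds and $C_3/k\le R^{-p}$. Define $t_l$ by $\Pi_0(t_l,k^2v\lambda_n)=R^{-lp}$, so that $t_{l+1}=Rt_l$. Since $M(t_0)\le1$, induction gives $M(t_l)\le R^{-lp}$ whenever $t_l$ satisfies (1).

If $t$ satisfies (1) and $t_l\le t<t_{l+1}$, it follows that $M(t)\le R^p\Pi_0(t,k^2v\lambda_n)$. For $t<t_0$ this bound is trivial. ∎

**Proof of Theorem 2** Work on the event of Lemma 3. Put $z=\lambda_n/t^{2+d}\ge1$ and $\Pi=\Pi(t,\lambda_n)$. We may assume $\Pi<1$. Since

$$\Pi\ge t^dz\qquad\text{and}\qquad \Pi\ge t^d\min(z,1/t)^\kappa, \tag{20}$$

we have $t^2>\lambda_n$. If $\kappa=1+d$, we also have $t^{1+d}>\lambda_n$.

*Partitions.* If $\kappa<1+d$, let $\mathcal P_j$ be the dyadic partition of $(0,1]$ into $2^j$ intervals. If $\kappa=1+d$, let the $\mathcal P_j$ be nested partitions of $\mathbb R$ into $2^j$ intervals of equal $P$-mass. Put $u_j=2^{-j/\kappa}$. By (A2) or (17), $F^x(I)\le Cu_j$ for $I\in\mathcal P_j$ and $x\in S$.

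Let $J\le C\ln n$ be the first index with $u_J\le t$. A half-line ending at an endpoint of $\mathcal P_J$ is a disjoint union of at most one interval from each level, together with $(-\infty,0]$ in the first case. By monotonicity of $F^x$ and $\widehat F^x$,

$$\Delta_n(x)\le Ct+|e_{(-\infty,0]}(x)|+\sum_{j=0}^J\max_{I\in\mathcal P_j}|e_I(x)|. \tag{21}$$

By Theorem 1, the second term is below $t$ outside a set of mass $C\Pi$.

Let $v_*=\max(t^{1-\gamma},1/z)\le1$. For each $j$ there is a dyadic $v_j\in[v_*,1]$ with $v_j\asymp\max(u_j,v_*)$ and $\mathcal P_j\subset\mathcal I_{v_j}$. In the first case this is immediate. In the second it follows from (4) and $\lambda_n^{1-\gamma}\le v_*^{1+d}$. The pair $(v_j,t)$ satisfies (1), so Lemma 4 gives

$$\mu\{|e_I|\ge t\}\le Ct^d(v_jz)^{\sigma'}\qquad(I\in\mathcal P_j). \tag{22}$$

*Levels with $u_j\ge v_*$.* The sum of (22) over $\mathcal P_j$ is at most
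$$Ct^dz^{\sigma'}u_j^{\sigma'-\kappa}\le Ct^dz^{\sigma'}v_*^{-(\kappa-\sigma')_+}\le C\Pi.$$

*Levels with $u_j<v_*$, when $z\le t^{\gamma-1}$.* This is the range $t\ge\lambda_n^{1/(1+d+\gamma)}$. Here $v_jz\le C$, so (22) and (5) give $\sup_S|e_I|\le Ct$. These levels create no exceptional set.

*Levels with $u_j<v_*$, when $z>t^{\gamma-1}$.* By (20), this case cannot occur if $d\le(1-\gamma)\kappa$. Since $2^j\le2t^{-\kappa}$, the sum of (22) over $\mathcal P_j$ is at most
$$Ct^dz^{\sigma'}t^{(1-\gamma)\sigma'-\kappa}.$$
This is at most $C\Pi$ if $\kappa\le(1-\gamma)\sigma'$. In general it is at most $Ct^{-\gamma\kappa}\Pi$, because $\min(z,1/t)\ge t^{\gamma-1}$.

Outside the union of these exceptional sets, every term of (21) is at most $Ct$. Summing over the $J+1$ levels proves all the assertions. ∎

**Proof of Theorem 3** *The design.* Let $(e_w)$ be orthonormal vectors indexed by the finite binary words, and put $r_l=2^{-l/d}$. For an infinite binary sequence $\omega$, let $x_\omega=\sum_{l\ge0}r_le_{\omega|l}$, where $\omega|l$ is the prefix of length $l$. Let $\mu$ be the image of fair coin tossing.

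Sequences that first differ at place $l$ give points at distance $C_dr_l$, with $C_d\ge1$. Hence $\mu(B(x,h))\asymp h^d$. The points with a given prefix $w$ of length $l$ form a *cylinder of level $l$*. It has mass $2^{-l}$, and its indicator on $S$ is $\langle x,e_w\rangle/r_l$.

*Smooth indicators.* Fix $k\le l$, and call the cylinders of level $k$ *blocks*. Suppose that on each block, $f$ equals $\pm u$ times the indicator of a disjoint union of cylinders with distinct levels in $[k,l]$. We claim that

$$0\le u\le r_lr_k^{\sigma-1}\ \Longrightarrow\ f\in\mathcal H(C). \tag{23}$$

On block $\nu$ we have $f(x)=\langle\vartheta_\nu,x\rangle$ with $\|\vartheta_\nu\|\le Cu/r_l\le Cr_k^{\sigma-1}$. The vectors $\vartheta_\nu$ are mutually orthogonal, and each is orthogonal to the points of the other blocks.

If $\sigma=1+d/2$, then $f=\langle\sum_\nu\vartheta_\nu,\cdot\rangle$, and this vector has norm at most $C2^{k/2}r_k^{d/2}=C$. If $\sigma=b_1$, take $\nabla f=\vartheta_\nu$ on block $\nu$. The Taylor remainder vanishes within a block. Between different blocks, which are at distance at least $r_k$, it is at most $u\le r_k^{b_1}$, and the gradients differ by at most $Cr_k^{b_1-1}$. This proves (23).

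*Parameters.* Put $z=1/(nt^{2+d})\ge1$ and $\Pi=\Pi(t,1/n)$. By monotonicity and continuity in $t$, it suffices to treat $\Pi\le1$. Take $v=1$ if $\kappa\le\sigma'$, and $v=\max(t,1/z)$ otherwise. Define
$$r=t(vz)^{1/d},\qquad H=(t/r)^{1/(\sigma-1)}.$$
Then $v^{-\kappa}(r/H)^d=\Pi$, so $t\le r\le H\le1$.

Let $\operatorname{lev}(h)=\lfloor d\log_2(1/h)\rfloor$, $j=\operatorname{lev}(r)$ and $k=\operatorname{lev}(H)$. Then $t\le r_jr_k^{\sigma-1}$ and $2^{-j}\le2v/(nt^2)$. Choose an intermediate level $i\in[k,j]$ as follows.

- If $\kappa\le\sigma'$, take $i=k$.
- If $\kappa>\sigma'$ and $v=1/z$, then $r=t$ and $k=0$. Take $i=\operatorname{lev}(v)$.
- If $\kappa>\sigma'$ and $v=t>1/z$, take $i=j$.

In the last two cases $v\le r_ir_k^{\sigma-1}$. Put $M=2^{i-k}$ and $N=\min(\lfloor v^{-\kappa}\rfloor,2^{j-k})$. Since $\kappa\le1+d$ and $\kappa b_2\le1$, in all three cases

$$vN\le2M,\qquad vN^{b_2}\le1,\qquad \varepsilon:=N2^{k-j}\asymp\Pi. \tag{24}$$

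*The alternatives.* Order cylinders lexicographically, counting from zero. For $0\le s<N$, write $s=s_2M+s_1$ with $0\le s_1<M$. In each block $\nu$, take cylinder number $s_1$ of level $i$, and let $A_{s,\nu}$ be its subcylinder number $s_2$ of level $j$. Let $K_s$ be the union over $\nu$ of these level-$i$ cylinders. The sets $A_{s,\nu}$ are disjoint, and their union $A$ has mass $\varepsilon$.

Given signs $\zeta_{s,\nu}$, let $f_s=\sum_\nu\zeta_{s,\nu}1_{A_{s,\nu}}$. For a small constant $c_2$, let $F^x_\zeta$ put the masses
$$c_2\{v1_{K_s}(x)+tf_s(x)/2\}\qquad\text{and}\qquad c_2\{v1_{K_s}(x)-tf_s(x)/2\}$$
uniformly on the left and right halves of $[s/N,(s+1)/N]$. These masses are nonnegative because $t\le v$. By (24), their total is at most $6c_2$. The remaining mass is spread uniformly on $[1,2]$.

We check that $F_\zeta\in\mathcal M$. For a fixed $x$, only one index $s$ in every $M$ carries mass. So a subinterval of $[0,1]$ of length $h$ has mass at most $Cc_2vNh$ if $h\le1/N$, and at most $Cc_2v(1+Nh/M)$ otherwise. By (24), both are at most $Cc_2h^{b_2}$. The Hölder condition therefore holds for small $c_2$.

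For $y\in[s/N,(s+1)/N]$, the function $x\mapsto F_\zeta^x(y)$ is a constant plus a combination, with coefficients at most $2c_2$, of three functions:

- $tf_s$;
- $v1_{K_s}$;
- $v$ times the indicator of the first $s_1$ level-$i$ cylinders of each block.

The last two are constant when $\kappa\le\sigma'$. In all other instances (23) applies, using the binary expansion of $s_1$ for the third function. For $y\in[1,2]$, $F_\zeta^x(y)$ is a convex combination of $F_\zeta^x(1)$ and $1$. Thus $F_\zeta\in\mathcal M$ for small $c_2$.

*Testing.* Flipping one sign $\zeta_{s,\nu}$ changes $F^x_\zeta((s+\frac12)/N)$ by $c_2t$ for all $x\in A_{s,\nu}$. The $\chi^2$ divergence between the two laws of one observation is at most $2^{-j}\cdot4c_2t^2/v\le8c_2/n$. For $c_2\le1/16$, Pinsker's inequality shows that the two laws of the sample are within $1/2$ in total variation.

Draw the signs independently and uniformly. For each $x\in A_{s,\nu}$, any estimator then errs by at least $c_2t/2$ at $y=(s+\frac12)/N$ with probability at least $1/4$. The mass of the set of points of $A$ where this happens is at most $\varepsilon$ and has expectation at least $\varepsilon/4$. It is therefore at least $\varepsilon/8$ with probability at least $1/8$, and the same is true for some fixed $\zeta$. By (24), this proves the first assertion.

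The construction with $v=1$, $i=k$ and $N=1$ is valid for every $b_2$ whenever $\Pi_0(t,1/n)\le1$. It has $\varepsilon\asymp\Pi_0(t,1/n)$ and uses only $y=1/2$, which proves the second assertion. ∎
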